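# The Price of Robustness to Exploration: When Cooperative Value Learning Needs a Parameter for Almost Every Joint Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted QMIX aims to recover good decentralised policies whatever exploration filled its replay buffer. It does so with the help of an unrestricted joint action critic, which gives up the compactness that motivates value factorisation. We ask whether a better weighting, loss or architecture could avoid this cost.

We study idealised learners whose fixed points survive the merging of two buffers. They include the standard methods trained on averages over transitions that do not record behaviour probabilities. We require that fixed points exist and that all of them be optimal, with noisy rewards and with buffers that may correlate the agents' actions.

For a matrix game with $N$ joint actions, we prove that minimising one loss built from standard network operations takes exactly $N-1$ real parameters, even for nearly uniform buffers. Under full observability, target networks reduce this to one number and one joint action per state. Under partial observability they cannot: if one agent privately observes one bit, regret below $1/4$ takes at least $N-1$ bits, even for buffers within a factor of two of uniform. Finally, when all buffers of full support are allowed, we show that the smallest finite learner for any finite decision problem has as many parameter values as the smallest cover of the environments by suitable product sets.

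## 1 Introduction

A team of $n$ agents with $m$ actions each has $N=m^n$ joint actions. Value factorisation methods such as VDN [21] and QMIX [15] avoid storing $N$ values per state by fitting a restricted joint action value function. The fit has to trade errors on some joint actions against errors on others. The replay buffer sets the terms of this trade, so the learned policy depends on how the agents explored.

Rashid et al. [16] introduced Weighted QMIX in part to remove this dependence. Their method reweights the regression and learns an additional, unrestricted critic $\hat Q^*$. Their ablations indicate that both components are needed, while their hardest tasks indicate that learning $\hat Q^*$ can harm performance. Their theory assumes full observability and a sweep over all joint actions, so it does not say what robustness to the buffer costs.

We therefore ask: **can any compact method have only optimal fixed points, whatever the exploration?** Counterexamples to individual methods [9, 22] cannot settle this, because the next weighting or architecture might succeed.

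Our starting point is a property that these methods share. If a parameter vector is a fixed point for two buffers, it is a fixed point for their union. Optimal policies lack this property, because merging buffers can reverse a comparison of conditional means. A robust learner must spend parameters to keep such buffers apart. We determine how many, for Bernoulli rewards and unrecorded behaviour probabilities.

| Problem | Learner | Guarantee | Size |
|---|---|---|---|
| Matrix game | one definable loss | optimal | exactly $N-1$ real parameters |
| Matrix game | one loss | regret $\varepsilon$ | $O(\varepsilon^{-1}\log N)$ bits suffice |
| Fully observable, multi-step | target networks | optimal | one number and one joint action per state suffice |
| One agent privately observes one of $k$ states | any definable learner | optimal | between $(k-1)(N-1)$ and $(k-1)N+1$ real parameters |
| The same, with $k=2$ | any learner | regret below $1/4$ | at least $N-1$ bits |

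Learners and definability are defined in Section 3. Definability is a regularity condition that ordinary networks satisfy. In the last two rows, $N$ counts the joint actions of the other agents.

Thus a component as large as an unrestricted critic is avoidable in the fully observable setting, where Weighted QMIX was analysed. For a worst-case guarantee on all fixed points, it is unavoidable in the partially observable setting, where the method is used. Section 6 explains the difference through an exact formula for the size of a finite learner that is robust to all buffers. Related work is in Appendix A and proofs are in Appendix B.

## 2 Background

Each of $n$ agents chooses from a set $U$ of size $m\ge2$. We write $u\in\mathbf U=U^n$ for a joint action and $N=|\mathbf U|$. The agents share a reward. Learned policies are deterministic and decentralised, and their *regret* is measured against the best decentralised policy.

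We identify a replay buffer with its *data distribution* $P$ over transitions. It consists of a distribution $\mu$ over states and joint actions, which reflects exploration, and a conditional distribution of outcomes, which is the environment. We always assume that $\mu$ has full support, so $P$ determines the environment. We use three settings.

**Matrix game.** There is one state. Joint action $u$ gives a Bernoulli reward with mean $Q(u)$.

**Multi-agent MDP (MMDP).** All agents observe a state from a finite set $S$. Transitions are stochastic, rewards lie in $[0,1]$, and the discount factor is $\gamma<1$.

**Scout game.** A state $s$ is drawn uniformly from $\{1,\dots,k\}$, where $k\ge2$. One extra agent, the scout, observes $s$ and chooses *go* or *stay*. The other $n$ agents observe nothing and choose $u\in\mathbf U$. The reward is Bernoulli with mean $Q(s,u)$ after *go*, and zero after *stay*.

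For $0<\eta<1/2$, let $\mathcal P_{k,\eta}$ contain the data distributions of scout games in which $u$ is uniform and independent of $s$, and the scout goes with some probability $\beta(s,u)\in[\eta,1-\eta]$. Such a buffer is a uniform mixture of $N$ decentralised behaviour policies, one for each $u$. The class $\mathcal P_{k,\eta}$ is convex.

### 2.1 Weighted QMIX

QMIX represents $Q_{tot}$ as a monotonic function of per-agent utilities. Weighted QMIX minimises

$$
\mathbb E_P\big[\,w\,(Q_{tot}-y)^2+(\hat Q^*-y)^2\,\big].
$$

The target $y$ and the weight $w$ are computed from the sampled transition and from copies of the parameters that are held fixed during the minimisation. We call these *frozen copies*. The term covers both target networks and stop-gradients.

## 3 Robust Learners

Let $\theta$ collect everything a method trains: utilities, mixers, critics, learned weightings and any model of the behaviour policy.

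**Definition 1.** A *learner* consists of a parameter set $\Theta$ and, for each $\theta\in\Theta$, a policy $\pi(\theta)$ and a convex set $C_\theta$ of data distributions. We call $\theta$ a *fixed point for* $P$ if $P\in C_\theta$.

Writing $x$ for a transition, each of the following conditions defines a convex set of distributions $P$.

1. The parameter $\theta$ minimises $\mathbb E_P L(\cdot\,;x)$ for a real-valued loss $L$. We call this a *single-loss learner*.
2. The parameter $\theta$ minimises $\mathbb E_P L(\cdot\,,\theta;x)$, where the second argument is a frozen copy. This covers QMIX and both practical versions of Weighted QMIX. It also covers any other weighting computed from a transition and the parameters.
3. The expected update is small: $\|\mathbb E_P\,g(\theta;x)\|\le\delta$, for any update rule $g$ and tolerance $\delta\ge0$.
4. The parameter $\theta$ lists the outputs of $T$ successive minimisations, each of an expected loss that may depend on the earlier outputs.

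Local minima and saddle points also give convex sets. Nothing needs to be convex in $\theta$.

**Definition 2.** A learner is *$\varepsilon$-robust on* a class $\mathcal P$ if every $P\in\mathcal P$ has a fixed point, and every fixed point for $P$ has regret at most $\varepsilon$ in the environment of $P$. When $\varepsilon=0$ we say *robust*.

We measure size in two ways. A finite learner uses $\log_2|\Theta|$ *bits*. A network stored in floating point is finite, and $T$ rounds with $b$-bit outputs use $Tb$ bits.

For continuous parameters we must exclude encodings that pack many real numbers into one. A learner is *definable* if $\Theta$, $\pi$ and the relation $P\in C_\theta$ are definable in an o-minimal expansion of the real field [23]. For a single-loss learner we also require this of $L$. Arithmetic, comparisons, maxima, exponentials and logarithms are all allowed [26], and hence so are the usual networks and weightings. The number of *real parameters* is $\dim\Theta$. It is at most the number of trainable weights, and it does not count discrete data such as the name of a joint action.

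### 3.1 Properties of robust learners

**An unrestricted critic is robust.** In either one-step game, squared-error regression on a full table recovers $Q$ for every $\mu$. The optimal policy is a function of this table.

**Known behaviour makes the table unnecessary.** In a one-step game, let $\theta$ be a policy. Take as the loss minus the reward times the indicator that the joint action agrees with $\theta$, divided by the behaviour probability. Its expectation is minus the return. Our lower bounds concern learners that are not given these probabilities.

**Deterministic rewards make it unnecessary in a matrix game.** Let $\theta=(\hat u,t)$ and use the loss $\mathbb 1[u=\hat u](r-t)^2+\max(r-t,0)^2$, in the spirit of QTRAN [20]. Its expectation vanishes exactly when $t=Q(\hat u)=\max Q$.

**Merging buffers can change the optimal policy.** Table 1 shows two scout games in which $u$ is optimal, with return $0.5$. In the merged buffer, $v$ has return $0.9$. This is a form of Simpson's paradox [19]. A robust learner cannot use the same parameters to choose $u$ in both games.

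| | Game 1 | Game 2 | Merged |
|---|---|---|---|
| $Q(1,u),\ Q(2,u)$ | 1, 0 | 1, 0 | 1, 0 |
| $Q(1,v),\ Q(2,v)$ | 1, 0 | 0, 1 | 0.9, 0.9 |

*Table 1: In both games the scout goes with probability 0.9 where the payoff is 1, and with probability 0.1 elsewhere.*

## 4 Full Observability

### 4.1 One loss

We first consider methods that amount to one projection, with any function class and any per-transition loss.

**Theorem 1.** *Let $\mathcal P$ be an open set of strictly positive data distributions of the matrix game. Suppose it contains a distribution whose payoffs $Q(u)$ are all equal. Every definable single-loss learner that is robust on $\mathcal P$ has at least $N-1$ real parameters.*

*Conversely, there is a definable single-loss learner with $N-1$ real parameters that is robust for all payoffs and all buffers of full support.*

The set $\mathcal P$ can be an arbitrarily small neighbourhood of uniform exploration with payoffs $1/2$. Although the task is only to name a best joint action, the best possible loss saves just one parameter over the full table.

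The proof starts where all joint actions tie and lowers them one at a time. At each step, the minimum loss must be curved in the data of some lowered joint action. Otherwise a single parameter would minimise the loss on both sides of a tie. A partial Legendre transform shows that the $N-1$ curved directions use independent parameters.

Exact optimality matters here. With a fixed tolerance, the cost is logarithmic in $N$.

**Proposition 1.** *Let $0<\varepsilon<1/2$ and $J=\lceil 1/(2\varepsilon)\rceil-1$. The smallest single-loss learner that is $\varepsilon$-robust for all matrix games and all buffers of full support satisfies*

$$
\binom{N-1+J}{J}\ \le\ |\Theta|\ \le\ (N+1)^{\lceil1/\varepsilon\rceil-1}.
$$

### 4.2 Frozen copies

Frozen copies avoid the bound of Theorem 1. In an MMDP, store a joint action $\hat u(s)$ and a number $V(s)$ for each state. Let $\hat u^-$ and $V^-$ be frozen copies, put $y=r+\gamma V^-(s')$, and use the loss

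$$
\mathbb 1[u=\hat u^-(s)]\,\big(y-V(s)\big)^2\;-\;\mathbb 1[u=\hat u(s)]\,\big(y-V^-(s)\big). \tag{1}
$$

**Theorem 2.** *In every MMDP and for every buffer of full support, the fixed points of (1) are exactly the pairs in which $V=V^*$ and $\hat u$ is optimal in every state.*

*Suppose also that the targets $y$ are held fixed, with bootstrap values in $[0,1/(1-\gamma)]$. Start from the baseline zero, and alternate between minimising the second term and resetting the baseline to the mean target of the chosen joint action. After $i$ alternations, the baseline is within $\kappa^2 4^{-i}/(1-\gamma)$ of the Bellman backup, where $\kappa=\max_{s,u,v}\mu(s,u)/\mu(s,v)$.*

The buffer rescales each advantage but cannot change its sign, and at a fixed point only the signs matter. The iteration is Dinkelbach's method [2], with Radzik's analysis [13]. If the agents explore independently at a fixed rate, then $\log\kappa=O(n\log m)$.

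## 5 Partial Observability

Signs no longer suffice when one action must serve several states. Advantages then have to be added across states, and the buffer rescales each one differently. The next theorem shows that no compact learner can correct for this, with or without frozen copies.

**Theorem 3.** *Consider the scout game and the class $\mathcal P_{k,\eta}$.*

*(a) If $\varepsilon<(1-1/k)(1-k\eta)$, then every $\varepsilon$-robust learner has*

$$
\log_2|\Theta|\ \ge\ (N-1)\log_2\frac{k}{k-1}.
$$

*(b) If $\varepsilon=1-1/k+\delta$ with $\delta>0$, then some $\varepsilon$-robust learner has $|\Theta|\le kN(1+1/\delta)$.*

*(c) Every robust definable learner has at least $(k-1)(N-1)$ real parameters, and $(k-1)N+1$ suffice.*

For $k=2$ and $\eta=1/4$, every state and joint action is sampled within a factor of two of its uniform probability. Regret below $1/4$ then takes $N-1$ bits. With twenty uninformed agents and five actions each, this is about $10^{14}$ bits.

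As $\eta\to0$, parts (a) and (b) meet at regret $1-1/k$. That is the guarantee obtained by chasing the single largest payoff and ignoring all other states. For fixed $k$, any fixed improvement on it raises the required number of bits from linear to exponential in $n$.

The obstacle also persists for monotonic payoffs. For $k=2$ and $\varepsilon<1/2-\eta$, suppose robustness is required only when each state's payoff, taken separately, is representable by QMIX. The proof of (a) still gives at least $N/(n(m-1)+1)-1$ bits.

## 6 The Size of a Robust Learner

We now consider a general finite decision problem. It has a finite set $I$ of inputs, such as state and joint action pairs, and a finite set $Y$ of outcomes, such as reward and next state pairs. An environment is a tuple $e=(e_i)_{i\in I}\in\Delta(Y)^I$. There are finitely many policies, each with a regret that is continuous in $e$. The data distribution is $P(i,y)=\mu(i)e_i(y)$. This includes discounted MMDPs and finite-horizon Dec-POMDPs with finitely many reward values and a fixed initial distribution.

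A *rectangle* is a product $\prod_i K_i$ of closed convex sets $K_i\subseteq\Delta(Y)$. It is *$\varepsilon$-safe* if one policy has regret at most $\varepsilon$ throughout it.

**Theorem 4.** *For every finite decision problem, every $\varepsilon\ge0$ and every integer $M$, the following are equivalent.*

1. *Some learner with $|\Theta|\le M$ is $\varepsilon$-robust for all environments and all $\mu$ of full support.*
2. *The set of environments is covered by at most $M$ rectangles that are $\varepsilon$-safe.*

Against all buffers, a finite learner therefore gains nothing from modelling the behaviour policy or from pooling errors across inputs. It can be replaced, at no cost in size, by a learner that checks a separate constraint for each input.

In a matrix game, the rectangles $\{Q(\hat u)\ge t,\ Q\le t+\varepsilon\}$ form a small cover. They bound every joint action from above and the greedy one from below, as QTRAN's constraints do. Under partial observability there is no comparably small cover.

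**Corollary 1.** *Let the inputs be the pairs $(s,u)$ for $k\ge1$ states, with Bernoulli rewards. Let a policy be a joint action $u$, with return $\frac1k\sum_sQ(s,u)$. If $M(\varepsilon)$ is the least $M$ in Theorem 4, then*

$$
\lim_{\varepsilon\to0}\frac{\log M(\varepsilon)}{\log(1/\varepsilon)}=(k-1)N+1.
$$

One state costs one number, and each further indistinguishable state costs a full table.

### 6.1 Limitations

Our lower bounds are worst-case statements about total size. They do not say that the parameters must form a critic, since a table of behaviour probabilities can serve instead. They use buffers that correlate the agents' actions, and they do not apply when the buffer is known to come from one product policy. Theorem 4 and the lower bound in Proposition 1 also use very uneven buffers, whereas Theorems 1 and 3 do not.

We require all fixed points to be good. A method that relies on its dynamics to avoid bad fixed points is covered only through the total size of its successive outputs. Finally, our upper bounds assume exact expectations and exact minimisation, and make no claim about sample or computational efficiency.

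## 7 Conclusions and Future Work

We asked whether robustness to exploration requires something as large as the unrestricted critic of Weighted QMIX. For exact optimality with one definable loss, it does. Frozen copies remove the need under full observability. One private observation restores it for every learner in our model, even at constant regret.

Theorem 4 turns further questions of this kind into covering problems. A natural next step is to identify the observation structures that admit small covers. It would also be useful to find the optimal size when the buffer mixes only a few behaviour policies.

## Broader Impact

This work is theoretical. It suggests caution when a compact cooperative learner is trained on pooled logs from many policies, since convergence need not indicate a good policy. It also gives a reason to record behaviour probabilities when data are collected.

## A Related Work

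Mahajan et al. [10] and Wang et al. [24] analyse how the data distribution affects monotonic and additive factorisations. QPLEX [25] and QFIX [1] enlarge the function class, while Huang et al. [5] refine the weighting and keep an unrestricted critic. Liu et al. [9] show that noisy rewards can defeat Weighted QMIX. Tao et al. [22] give a game in which its optimal joint action is not a stable point for any value of the weighting parameter. Marchesini et al. [11] observe that its analysis had not been extended beyond full observability. These works study particular classes or losses, whereas our lower bounds range over all architectures and losses in our model.

**Relationship to elicitation.** The convexity of the set of distributions for which a report minimises an expected loss goes back to Osband [12] and Lambert et al. [8]. Theorem 1 determines an elicitation complexity in the spirit of Frongillo and Kash [4]. The value $N-1$ also arises for *convex* surrogates in multiclass classification [14]. There, the nonconvex zero-one loss needs no real parameters. Our bound holds for nonconvex losses and comes from the unknown sampling weights.

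**Relationship to off-policy estimation.** Robins and Ritov [17] showed that, in high dimensions, estimators that ignore the sampling probabilities can fail without assumptions on the outcomes. Doubly robust methods [3] model both. Those results concern estimation from samples, while Theorem 3 bounds the size of a learner that has unlimited data.

**Relationship to communication complexity.** The proof of Theorem 3 is a fooling-set argument [7], with the merging of buffers in place of the exchange of inputs. The covers in Theorem 4 are analogous to those that define nondeterministic communication complexity, and their members are the rectangular sets of robust dynamic programming [6]. The new step is that convexity in the data forces this product structure.

## B Proof of Theorems

### B.1 Theorem 1

We use three standard facts.

* **(D1)** Definable maps do not increase dimension, and injective ones preserve it. Dimension is additive over products. A definable subset of $\mathbb R^p$ with interior has dimension $p$ [23, Chapter 4].
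* **(D2)** Let $W$ be an open box, and take finitely many definable functions on, and subsets of, $W\times(0,h_1)$. There are an open box $B\subseteq W$ and $h_0>0$ such that the functions are $C^2$ on $B\times(0,h_0)$, and each subset either contains or misses $B\times(0,h_0)$. This follows from $C^2$ cell decomposition [23, Chapters 3 and 7], by taking the cell directly above $h=0$ over an open base cell.
* **(C)** A finite concave function on an open convex set is differentiable on a dense set, namely where its supergradient is unique. If such functions $f_j$ converge pointwise to $f$, and $f$ is differentiable at $z=\lim z_j$, then supergradients of $f_j$ at $z_j$ converge to $\nabla f(z)$ [18, Theorems 24.5, 25.1 and 25.5].

**Upper bound.** For $v\in\mathbf U$, let $a_v\in\mathbb R^N$ equal $+1$ at $v$ and $-1$ elsewhere. Put $\Theta=\{(v,q):a_v\cdot q=2\}$, which has dimension $N-1$. Let $\pi(v,q)=v$ and use the loss $(r-q(u))^2$.

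Up to a constant, the expected loss is $\sum_u\mu(u)(q(u)-Q(u))^2$. By Cauchy–Schwarz, its minimum for fixed $v$ is attained and equals

$$
\frac{(2-a_v\cdot Q)^2}{\sum_u1/\mu(u)}.
$$

The denominator does not depend on $v$, and $a_v\cdot Q=2Q(v)-\sum_uQ(u)\le1$. Hence the minimising $v$ are exactly the maximisers of $Q$.

**Lower bound.** Write $P_u=(P(u,0),P(u,1))=\mu_u(1-Q_u,Q_u)$. Scaling $P$ does not change the minimisers, so we drop the normalisation. The learner is then robust on an open box $\mathcal O\subset\mathbb R_{>0}^{2N}$ that contains a point where all $Q_u$ agree.

Let $L_\theta\in\mathbb R^{2N}$ list the losses of $\theta$, and set

$$
H(P)=\min_\theta\ L_\theta\cdot P .
$$

This function is definable and concave on $\mathcal O$. If $\theta$ is a minimiser at $P$, then $L_\theta$ is a supergradient of $H$ at $P$.

For $A\subseteq\mathbf U$, call $P_A=(P_u)_{u\in A}$ *tied* if its means have a common value $t$. Tied points have coordinates $(\mu_A,t)$.

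A *stage* for a nonempty set $A$ consists of the following data. For each $u\notin A$, one coordinate of $P_u$ is held constant. The other $p=N-|A|$ coordinates outside $A$ form a vector $z$, which ranges over a compact box $Z\subset\mathbb R^p$ with interior. The vector $P_A$ ranges over an open box $\mathcal O_A$. We require two conditions.

* **(i)** Every such point $(P_A,z)$ lies in $\mathcal O$, and every mean outside $A$ is smaller than every mean in $A$.
* **(ii)** Let $E$ be the set of pairs $(P_A,c)$ for which there is an interior point $z$ of $Z$ where $H(P_A,\cdot)$ is differentiable with gradient $c$. We call this $z$ a *witness*. Then $E$ contains a nonempty set $W$ of pairs with $P_A$ tied, which is an open box in the coordinates $(\mu_A,t,c)$.

There is a stage for $A=\mathbf U$, with $p=0$.

A stage with $|A|=1$ proves the theorem. Indeed, at a witness, the $z$-coordinates of $L_\theta$ equal $c$ for every minimiser $\theta$. By (ii), these coordinates fill an open subset of $\mathbb R^{N-1}$ as $\theta$ varies. So (D1) gives $\dim\Theta\ge N-1$.

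It remains to turn a stage with $|A|\ge2$ into a stage for some $A\setminus\{v\}$. Define

$$
K(P_A,c)=\max_{z\in Z}\,\big[H(P_A,z)-c\cdot z\big].
$$

This function is definable, continuous and concave in $P_A$. On $E$, the maximum is attained at any witness.

*Step 1: lowering one joint action.* For $v\in A$, consider the points with $Q_v=t-h$ and $Q_u=t$ for the other $u\in A$, where $h>0$. They have coordinates $(\mu_A,t,c,h)$, or equivalently $(\mu_{A\setminus v},t,c,P_v)$.

Apply (D2) for each $v$ in turn. We obtain an open box $B\subseteq W$ and $h_0>0$ with the following properties on each of the resulting sets $B_v=B\times(0,h_0)$. The point $P_A$ lies in $\mathcal O_A$, and $K$ is $C^2$. Membership of $E$ holds everywhere or nowhere. The $2\times2$ Hessian of $K$ in $P_v$ vanishes everywhere or nowhere.

In fact $B_v\subseteq E$. To see this, take $(P_A,c)\in B$ with witness $z$, and lower $Q_v$ by $h_j\to0$ to get points $P_A^j$. Choose $z_j\to z$ at which $H(P_A^j,\cdot)$ is differentiable. By (C), the gradients $c_j$ converge to $c$. For large $j$, the pair $(P_A^j,c_j)$ lies in $B_v\cap E$, so this intersection is nonempty.

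*Step 2: some Hessian does not vanish.* Suppose that all of them vanish. Fix a value of $c$ from $B$, and let $g_v=\nabla_{P_v}K$ on the corresponding slice of $B_v$.

With $t$ fixed, $P_A$ is an affine function of $(\mu_{A\setminus v},P_v)$. With $\mu_{A\setminus v}$ fixed, it is an affine function of $(t,P_v)$. Thus $K$ is concave in each of these two sets of variables. In a negative semidefinite matrix, a zero diagonal entry forces a zero row. All partial derivatives of $g_v$ therefore vanish, and $g_v$ is constant.

Put $\tilde K=K-\sum_{v\in A}g_v\cdot P_v$. On the slice of $B_v$, it does not depend on $\mu_v$ or $h$. Letting $h\to0$ for each $v$ shows that, on the tied points, it depends on no $\mu_v$. So $\tilde K$ equals one function $R(t)$ on the slices of $B$ and of every $B_v$. The function $R$ is concave.

The midpoint of the tied points $((1+\lambda)\mu_A,t+\delta)$ and $((1-\lambda)\mu_A,t-\delta)$ is the tied point $(\mu_A,t+\lambda\delta)$. For a small fixed $\lambda>0$, concavity gives

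$$
2R(t+\lambda\delta)\ \ge\ R(t+\delta)+R(t-\delta)
$$

for small $\delta$ of either sign. Hence $R'(t)=0$ wherever the derivative exists, and $R$ is constant.

Fix a tied point $P_A^0$ in the slice of $B$. The function $\tilde K$ keeps its value when we slightly change one $\mu_v$ in either direction, lower one $Q_v$, or raise all the means together. These directions positively span $\mathbb R^{2|A|}$. By concavity, $\tilde K\ge\tilde K(P_A^0)$ on a neighbourhood of $P_A^0$. A concave function is constant near a local minimum, so $K(\cdot,c)$ is affine near $P_A^0$.

Let $z$ be a witness for $(P_A^0,c)$, and let $\theta$ be a minimiser at $(P_A^0,z)$. The $z$-coordinates of $L_\theta$ equal $c$, so

$$
\ell(P_A)=L_\theta\cdot(P_A,\tilde z)-c\cdot\tilde z
$$

is an affine function that does not depend on $\tilde z$. Here $(P_A,\tilde z)$ includes the constant coordinates. We have $K(\cdot,c)\le\ell$, with equality at $P_A^0$. Both functions are affine near $P_A^0$, so they agree there.

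Consequently, for every nearby $P_A$, the same $\theta$ is a minimiser at $(P_A,\tilde z)$, where $\tilde z$ attains the maximum in $K$. By robustness and (i), $\pi(\theta)$ lies in $A$ and has the largest mean in $A$ throughout a neighbourhood of a tie. This is impossible when $|A|\ge2$.

*Step 3: the next stage.* Choose $v$ and a point of $B_v$ where the Hessian in $P_v$ is nonzero. As it is negative semidefinite, $\partial_w^2K<0$ for one coordinate $w$ of $P_v$. Hold the other coordinate constant. Put $A'=A\setminus\{v\}$ and $z'=(z,w)$. A small box for $P_{A'}$ and a small compact interval for $w$ satisfy (i), because $Q_v<t$ at the chosen point.

For tied $P_{A'}$, the map $(P_{A'},c,w)\mapsto(P_{A'},c,\partial_wK)$ is a local diffeomorphism, so its image contains an open box $W'$. We check that $W'$ satisfies (ii).

By Step 1, each preimage has a witness $z$. Let $(g,g_w)$ be any supergradient of $H$ in the variables $(z,w)$ at that point. Differentiability in $z$ forces $g=c$. Suppressing $P_{A'}$, for nearby $\tilde w$ we obtain

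$$
K(\tilde w,c)\ \le\ H(z,w)-c\cdot z+g_w(\tilde w-w)\ =\ K(w,c)+g_w(\tilde w-w).
$$

Hence $g_w=\partial_wK$. The supergradient is unique, so $H$ is differentiable in $z'$ with gradient $(c,\partial_wK)$. This proves (ii) and completes the induction. ∎

### B.2 Proposition 1

**Upper bound.** Let $\theta$ have one entry $u_j\in\mathbf U\cup\{\bot\}$ for each $1\le j<\lceil1/\varepsilon\rceil$. Use the loss $-\sum_j\mathbb 1[u=u_j](r-j\varepsilon)$.

At a minimiser, $u_j\ne\bot$ implies $Q(u_j)\ge j\varepsilon$, and $u_j=\bot$ implies $\max Q\le j\varepsilon$. Output $u_j$ for the largest $j$ with $u_j\neq\bot$. If there is none, put $j=0$ and output a fixed joint action. The return is at least $j\varepsilon$, while $\max Q\le(j+1)\varepsilon$.

**Lower bound.** We may assume $\Theta$ is finite. Number the joint actions $1,\dots,N$. Let $L(\theta;i,x)$ be the expected loss on joint action $i$ when its mean is $x$. This is affine in $x$.

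For a nondecreasing sequence $x_1,\dots,x_{N-1}$ in $\{0,1/J,\dots,1\}$, put $\Theta_0=\Theta$ and let $\Theta_i$ be the set of minimisers of $L(\cdot\,;i,x_i)$ in $\Theta_{i-1}$. There are $\binom{N-1+J}{J}$ such sequences. It suffices to show that their sets $\Theta_{N-1}$ are disjoint.

Suppose two sequences share some $\theta$, and first differ at $i$, with $x_i<x_i'$. Then $\theta$ minimises $L(\cdot\,;i,x)$ over $\Theta_{i-1}$ at both ends of $[x_i,x_i']$, and hence throughout. At an interior point, the minimisers are the members of $\Theta_{i-1}$ with the same affine function as $\theta$. This set does not depend on the point.

Consider two games with means $x_l$ for $l<i$, and $(x_i+x_i')/2$ for $l>i$. In the first, $Q(i)$ is just above $x_i$. In the second, it is just below $x_i'$. Since $x_i'-x_i\ge1/J>2\varepsilon$, joint action $i$ has regret above $\varepsilon$ in the first game. Every other joint action has regret above $\varepsilon$ in the second.

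Take $\mu(l)\propto\delta^l$ for small $\delta$. Since $\Theta$ is finite, the minimisers of the expected loss are the lexicographic minimisers. These are the same in both games, which contradicts robustness. ∎

### B.3 Theorem 2

Let $Q_V(s,u)=\mathbb E[r+\gamma V(s')\mid s,u]$. The expected loss separates over states and over its two terms. A pair is therefore a fixed point exactly when, for all $s$,

$$
V(s)=Q_V(s,\hat u(s)),\qquad \hat u(s)\in\arg\max_u\ \mu(s,u)\big(Q_V(s,u)-V(s)\big).
$$

Given the first condition, the second says that $Q_V(s,u)\le V(s)$ for every $u$. Together they are the Bellman optimality equation with a greedy policy, which proves the first claim.

For the second claim, fix a state and write $Q(u)\in[0,1/(1-\gamma)]$ for the mean target. The iteration is

$$
t_0=0,\qquad u_i\in\arg\max_u\mu(u)(Q(u)-t_i),\qquad t_{i+1}=Q(u_i).
$$

Put $w_i=\mu(u_i)$, and let $g_i=w_i(t_{i+1}-t_i)$ be the value of the maximum. Since $t_i\le\max Q$, we have $g_i\ge0$. Comparing $u_i$ with $u_{i+1}$ gives

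$$
g_i\ \ge\ w_{i+1}(t_{i+2}-t_i)\ =\ g_{i+1}+g_i\,w_{i+1}/w_i .
$$

If $g_i=0$, then $g_{i+1}=0$. Otherwise $g_{i+1}/g_i+w_{i+1}/w_i\le1$. In both cases $g_{i+1}w_{i+1}\le g_iw_i/4$. Therefore

$$
\mu_{\min}^2(\max Q-t_i)\ \le\ g_iw_i\ \le\ 4^{-i}\mu_{\max}^2/(1-\gamma).\qquad\blacksquare
$$

### B.4 Theorem 3

Let $\hat u(\theta)$ be the joint action of the uninformed agents under $\pi(\theta)$. Rewards are nonnegative, so $\pi(\theta)$ earns at most $\frac1k\sum_sQ(s,\hat u(\theta))$. We call $Q(\cdot,u)$ a column.

The average of data distributions with parameters $(\beta_l,Q_l)$ lies in $\mathcal P_{k,\eta}$. Entry by entry, its payoffs are

$$
\bar Q=\frac{\sum_l\beta_lQ_l}{\sum_l\beta_l}. \tag{2}
$$

Also, any upper or lower bound on one entry $Q(s,u)$ is a linear constraint on $P$. Systems of such bounds therefore define convex sets $C_\theta$.

**(a)** For a map $\sigma:\mathbf U\to\{1,\dots,k\}$, define $P_\sigma$ by

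$$
(\beta(s,u),Q(s,u))=\begin{cases}(1-\eta,\ 1)&s=\sigma(u),\\(\eta,\ 0)&\text{otherwise.}\end{cases}
$$

Fix $\theta$ and a state $b$. Let $\Sigma$ contain the maps $\sigma$ with $P_\sigma\in C_\theta$ and $\sigma(\hat u(\theta))=b$.

Suppose that for some $u$ there are $\sigma_1,\dots,\sigma_k\in\Sigma$ with $\sigma_s(u)=s$. The average of the $P_{\sigma_s}$ lies in $C_\theta$. Column $\hat u(\theta)$ is unchanged by averaging, so $\pi(\theta)$ earns at most $1/k$. By (2), every entry of column $u$ equals

$$
\frac{1-\eta}{1-\eta+(k-1)\eta}\ \ge\ 1-(k-1)\eta .
$$

The regret is at least $1-(k-1)\eta-1/k=(1-1/k)(1-k\eta)>\varepsilon$, a contradiction.

So the maps in $\Sigma$ take at most $k-1$ values at each $u$, and one value at $\hat u(\theta)$. Summing over $b$, each $\theta$ is a fixed point for at most $k(k-1)^{N-1}$ of the $k^N$ distributions. Every $P_\sigma$ has a fixed point, so $|\Theta|\ge(k/(k-1))^{N-1}$.

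For the monotonic variant, take $k=2$ and identify $U$ with $\{0,\dots,m-1\}$. Some level set of $\sum_au_a$ has $N'\ge N/(n(m-1)+1)$ members. Use only the $2^{N'}$ maps that equal $1$ above this level and $2$ below it. In these games and their averages, $Q(1,\cdot)$ is nondecreasing and $Q(2,\cdot)$ is nonincreasing in every agent's action. Moreover, *go* is never worse than *stay*. Thus each state's payoff is monotonic. The argument above shows that each $\theta$ serves at most two of these maps, which gives $N'-1$ bits.

**(b)** Let $\theta=(s^*,\hat u,t)$ with $t\in\delta\mathbb Z\cap[0,1]$. Declare it a fixed point if $Q(s^*,\hat u)\ge t$ and all payoffs are at most $t+\delta$. Rounding the largest payoff down gives a fixed point. The policy that always goes and plays $\hat u$ has regret at most $t+\delta-t/k\le1-1/k+\delta$.

**(c)** Let $X$ be the set of tables $x$ with entries in $[\eta,1-\eta]$ in which every column has mean $1/2$. Its dimension is $(k-1)N$. Define $P_x$ by $\beta=Q=x$.

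Suppose that $P_x,P_{x'}\in C_\theta$, and that $x$ and $x'$ agree in column $\hat u(\theta)$. By (2), their average has payoffs

$$
\bar Q=\frac{x^2+x'^2}{x+x'}=\frac{x+x'}2+\frac{(x-x')^2}{2(x+x')}.
$$

Column $\hat u(\theta)$ still has mean $1/2$, while any column in which $x$ and $x'$ differ has a larger mean. Robustness therefore forces $x=x'$.

The definable set $\{(x,\theta):P_x\in C_\theta\}$ projects onto $X$. We have just shown that the map $(x,\theta)\mapsto(\theta,x(\cdot,\hat u(\theta)))$ is injective on it. By (D1), $(k-1)N\le\dim\Theta+(k-1)$.

For the upper bound, let $\theta$ consist of a joint action $\hat u$, a number $t$, and numbers $q(s,u)$ for $s<k$. Declare it a fixed point if $Q(s,u)=q(s,u)$ for $s<k$, and

$$
Q(k,u)\le t-\sum_{s<k}q(s,u)\quad\text{for all }u,\text{ with equality at }\hat u .
$$

These conditions say that $\hat u$ has the largest column sum, namely $t$. So a fixed point exists, and always going and playing $\hat u$ is optimal at every fixed point. ∎

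### B.5 Theorem 4

**From a cover to a learner.** Let $\theta$ name a rectangle $\prod_iK_i$, and let $\pi(\theta)$ be its safe policy. Let $C_\theta$ contain the data distributions whose environment lies in the rectangle. This says that each $P(i,\cdot)$ lies in the convex cone over $K_i$, so $C_\theta$ is convex. Fixed points exist because the rectangles cover, and they have regret at most $\varepsilon$ because the rectangles are safe.

**From a learner to a cover.** Write $I=\{1,\dots,D\}$. Let $F$ be a finite set of environments. Call a map $f:F\to\Theta$ *good* if, for each $\theta$ in its image, $\pi(\theta)$ has regret at most $\varepsilon$ on the smallest rectangle containing $f^{-1}(\theta)$. We first show that a good map exists.

Fix an integer $\rho>1$, and define buffers $\mu_j(i)\propto\rho^{2ij}$ for $j=1,2,\dots$. For each $j$, choose $f_j:F\to\Theta$ such that $f_j(e)$ is a fixed point for the data $(\mu_j,e)$. There are only finitely many maps from $F$ to $\Theta$. Hence some indices $j_1<\dots<j_D$ share one map $f^\rho$. For the same reason, $f^\rho$ equals a single map $f$ for infinitely many $\rho$. We show that $f$ is good.

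For such a $\rho$, define positive measures on $I$ by

$$
\nu_1=\mu_{j_1},\qquad \nu_{l+1}(i)=\nu_l(i)\,\rho^{(2i-2l-1)(j_{l+1}-j_l)}.
$$

Each $\nu_l$ is a positive multiple of $\mu_{j_l}$. For fixed $i$, the ratio $\nu_{l+1}(i)/\nu_l(i)$ is at least $\rho$ when $l<i$, and at most $1/\rho$ when $l\ge i$. Thus

$$
\nu_l(i)\le\nu_i(i)/\rho\qquad\text{for all }l\ne i. \tag{3}
$$

Let $e$ lie in the smallest rectangle containing $f^{-1}(\theta)$. Then there are $e^1,\dots,e^D$ in the convex hull of $f^{-1}(\theta)$ with $e^i_i=e_i$ for every $i$. For a fixed buffer, the data distribution is affine in the environment. Therefore $\theta$ is a fixed point for each $(\mu_{j_l},e^l)$.

By convexity, $\theta$ is also a fixed point for the mixture proportional to $\sum_l\nu_l(i)e^l_i(y)$. The environment of this mixture is

$$
\bar e_i=\frac{\sum_l\nu_l(i)\,e_i^l}{\sum_l\nu_l(i)} .
$$

By (3), $\bar e_i$ is within $D/\rho$ of $e_i$ in total variation. The regret of $\pi(\theta)$ at $\bar e$ is at most $\varepsilon$. Letting $\rho\to\infty$ and using continuity gives the same bound at $e$. So $f$ is good.

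Now take finite sets $F_1\subset F_2\subset\cdots$ with dense union. Restrictions of good maps are good. By König's lemma, there is a map $f$ on the union whose restriction to every $F_j$ is good.

For each $\theta$ in its image, the smallest rectangle containing $f^{-1}(\theta)$ is the closure of an increasing union of rectangles that are safe for $\pi(\theta)$. By continuity it is safe as well. These at most $M$ closed rectangles cover a dense set, and hence cover all environments. ∎

### B.6 Corollary 1

Put $d=(k-1)N+1$. Here a rectangle is a product of intervals for the entries $Q(s,u)$. By Theorem 4, it suffices to count safe rectangles.

**Lower bound.** Choose $Q(s,u)\in[0,1/(2k)]$ freely for $s<k$, and choose a common column sum $t\in[1/2,1]$. The last row is then determined and lies in $[0,1]$. This family is a box in $d$ parameters.

Suppose two members $Q,Q'$ lie in a rectangle that is safe for $\hat u$. For any $u\ne\hat u$, the rectangle contains a table with the entrywise maximum of $Q$ and $Q'$ in column $u$, and their entrywise minimum in column $\hat u$. Each of $Q$ and $Q'$ has equal column sums, so the regret of $\hat u$ in this table is at least

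$$
\frac{\|Q(\cdot,u)-Q'(\cdot,u)\|_1+\|Q(\cdot,\hat u)-Q'(\cdot,\hat u)\|_1}{2k}.
$$

Hence each of the $d$ parameters differs by at most $2k\varepsilon$. Comparing volumes gives $M(\varepsilon)\ge c\,\varepsilon^{-d}$, where $c>0$ depends only on $k$ and $N$.

**Upper bound.** Given a table, round its entries with $s<k$ down to multiples $q(s,u)$ of $\varepsilon$, and put $b(u)=\sum_{s<k}q(s,u)$. Let $\hat u$ maximise $Q(k,u)+b(u)$, and round this maximum down to a multiple $t$ of $\varepsilon$. The table lies in the rectangle

$$
q(s,u)\le Q(s,u)\le q(s,u)+\varepsilon\ \ (s<k),\qquad Q(k,u)\le t+\varepsilon-b(u),\qquad Q(k,\hat u)\ge t-b(\hat u).
$$

Throughout this rectangle, every column sum is at most $t+k\varepsilon$, and that of $\hat u$ is at least $t$. So it is $\varepsilon$-safe. For fixed $k$ and $N$, there are $O(\varepsilon^{-d})$ such rectangles. ∎
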